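\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=25mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Cov}{Cov}
\title{Finite-sample dominance of shrinkage priors\\ for circulant correlation structure models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian prediction in $p$-dimensional Gaussian models with unknown scales and a circulant correlation structure whose spectrum is log-linear. Okudo and Sei showed that a uniform prior improves on the Jeffreys prior in Kullback--Leibler (KL) risk when the parameter is fixed and the sample size $n$ tends to infinity. We prove that it dominates the Jeffreys prior on the whole parameter space for every $n\ge C_0p$, where $C_0$ is an absolute constant. This order in $p$ is best possible for the full and exchangeable models. The result follows from an approximation of the risk difference whose relative error is $O(\sqrt{(p+\log n)/n})$, uniformly in the parameter and the model.
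\end{abstract}

\noindent\textbf{\textit{Keywords:}} Bayesian predictive density, circulant matrix, finite-sample dominance, Jeffreys prior, Langevin diffusion

\section{Introduction}

We ask how many observations are needed before a shrinkage prior for a Gaussian covariance matrix predicts better than the Jeffreys prior. \citet{komaki} showed that a superharmonic ratio to the Jeffreys prior improves the KL risk to second order. Dominance at a fixed sample size is known in several models on which a group acts transitively, such as normal mean models \citep{george}, Wishart models \citep{oda} and Gamma scale models \citep{li}.

\citet{okudo} introduced the circulant correlation structure model. Using Komaki's criterion, they proved that a uniform prior is asymptotically better than the Jeffreys prior (their Theorem 2.1). That comparison is made at a fixed parameter value, with remainder $o(n^{-2})$. Since the parameter space is not compact, it does not give any $n$ at which dominance holds. For $p=2$ the covariance matrix is unrestricted, and \citet{sei} proved that the same prior is minimax in finite samples. We know of no finite-sample comparison for $p\ge3$.

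We describe the model in matrix form. Let $p\ge2$, and let $\cC$ be the commutative algebra of real symmetric circulant $p\times p$ matrices. Let $\cH\subset\cC$ be a space of traceless matrices of dimension $d\ge1$; necessarily $d\le p/2$. The log-linear circulant correlation structure model is $\mathrm N_p(0,\Sigma)$ with
\[
\Sigma=e^{B}e^{H}e^{B},\qquad B=\mathrm{diag}(\beta_1,\dots,\beta_p),\qquad H=\sum_{i=1}^d\theta_iH_i,\qquad(\theta,\beta)\in\mathbb R^d\times\mathbb R^p,
\]
where $H_1,\dots,H_d$ is a basis of $\cH$. After a linear change of $\theta$ we have $\frac12\tr(H_iH_j)=\delta_{ij}$. In the full model, $\cH$ consists of all traceless matrices in $\cC$. In the exchangeable model, it is spanned by $I-\one\one^\top$.

Let $\pi_J(\theta,\beta)$ be the density of the Jeffreys prior, and put $\pi_t\propto\pi_J^t$ for $t\in\mathbb R$. The prior of Okudo and Sei is $\pi_S=\pi_0\propto1$. From independent observations $x^n=\{x(1),\dots,x(n)\}$, we predict a further observation $y$ by the posterior mean $\hat p_t(y\mid x^n)$ of $p(y;\theta,\beta)$ under $\pi_t$. Its KL risk at $(\theta,\beta)$ is
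\[
\cR_n(t)=\E_{\theta,\beta}\log\frac{p(y;\theta,\beta)}{\hat p_t(y\mid x^n)}.
\]
We say that $\pi_a$ dominates $\pi_b$ if $\cR_n(a)\le\cR_n(b)$ at all $(\theta,\beta)$, with strict inequality somewhere.

We show that there is an absolute constant $C_0$ such that, in every log-linear model,
\[
\inf_{\theta,\beta}\{\cR_n(1)-\cR_n(0)\}\ge\frac{d}{16n^2}\qquad\text{for all }n\ge C_0p.
\]
In the full and exchangeable models, both posteriors are improper with positive probability when $n<p$, so the order of the threshold is optimal. We do not evaluate $C_0$, and the range $p\le n<C_0p$ remains open in general.

A Laplace approximation of the posterior needs, in general, a sample size much larger than the squared dimension \citep{katsevich}, and we do not use one. We write the risk difference as the divergence of a vector field, by two applications of the covariance representation of \citet{helffer} in its semigroup form. Scale invariance then removes the $p$ scale directions from the divergence. This step was suggested by the reversibility of the Markov chain of \citet{eaton}.

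Section~\ref{sec:main} contains the dominance theorem and its proof. Section~\ref{sec:opt} compares the priors $\pi_t$ with each other and gives the lower bound on the sample size.

\section{Dominance of shrinkage priors}\label{sec:main}

We write $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $\|\cdot\|_F$ for the Frobenius norm. Let $h_j=h_{-j}$ $(j\in\mathbb Z/p\mathbb Z)$ be the eigenvalues of $H\in\cC$ in the Fourier basis, and put $\delta_{jm}(H)=h_{j+m}-h_j$. By \citet[equation (9)]{okudo}, $\pi_J\propto e^{L}$, where
\[
L(H)=\frac12\sum_{m=0}^{p-1}\log(1+\mu_m),\qquad \mu_m=\frac1p\sum_{j=0}^{p-1}e^{\delta_{jm}(H)}.
\]
This formula defines $L$ on all of $\cC$. The symbols $\nabla L$, $\nabla^2L$ and $\Delta L$ denote the Euclidean gradient, Hessian and Laplacian in $\theta$. Put
\[
G=\Delta L+|\nabla L|^2 .
\]

\begin{lem}\label{lem:L}
\begin{enumerate}
\item[(a)] The derivatives of $L$ of orders one to three, in directions $Z_i\in\cC$, are bounded by $Cp\prod_i\|Z_i\|$ with $C$ absolute.
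\item[(b)] $0\preceq\nabla^2L(H+Z)\preceq e^{4\|Z\|}\nabla^2L(H)$ for $H,Z\in\cH$.
\item[(c)] On $\cH$ we have $L\ge L(0)$ and $G\ge d/4$.
\end{enumerate}
\end{lem}

\begin{proof}
The derivatives of $\log(1+\mu_m)$ in direction $Z$ are the cumulants of the distribution with mass $1/(1+\mu_m)$ at $0$ and mass $e^{\delta_{jm}(H)}/\{p(1+\mu_m)\}$ at $\delta_{jm}(Z)$. Mixed derivatives are joint cumulants. As $|\delta_{jm}(Z)|\le2\|Z\|$, we get (a). Replacing $H$ by $H+Z$ multiplies each mass by at most $e^{4\|Z\|}$. Since $\mathrm{Var}\,X=\min_c\E(X-c)^2$, we get (b).

For nonzero $Z\in\cH$, put $\sigma_m(Z)^2=p^{-1}\sum_j\delta_{jm}(Z)^2$ and $\gamma_m(Z)=\sigma_m(Z)^2/(2\|Z\|_F^2)$. Then $\gamma_m\le2/p$, and $\sum_m\gamma_m=1$ because $\tr Z=0$. The involution $j\mapsto-j-m$ changes the sign of $\delta_{jm}$. By convexity of $x\mapsto\cosh\sqrt x$,
\[
\mu_m=p^{-1}\sum_j\cosh\delta_{jm}(H)\ge\cosh\sigma_m(H)\ge1.
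\]
We may therefore define $s\ge0$ by $L(H)-L(0)=\frac p2\log\cosh s$.

The same involution and the inequality $c^2+\frac12e^{\delta}(x-c)^2+\frac12e^{-\delta}(x+c)^2\ge x^2$ show that the $m$th distribution above has variance at least $\sigma_m(Z)^2/(1+\mu_m)$. Since $\|H_i\|_F^2=2$, Jensen's inequality gives
\[
\partial_{\theta_i}^2L\ge\sum_m\gamma_m(H_i)\frac2{1+\mu_m}\ge\exp\Big(-\frac2p\sum_m\log\frac{1+\mu_m}2\Big)=\frac1{\cosh^2s}.
\]
This proves (c) when $\cosh s\le2$. Next, $\sigma_m(H)^2/4=(p\gamma_m(H)/2)\|H\|_F^2/p$, and $x\mapsto\log\cosh\sqrt x$ is concave and vanishes at $0$. Hence
\[
L(H)-L(0)\ge\sum_m\log\cosh\frac{\sigma_m(H)}2\ge\frac p2\log\cosh\frac{\|H\|_F}{\sqrt p},
\]
that is, $|\theta|\le s\sqrt{p/2}$. By convexity of $L$,
\[
|\nabla L|\ge\frac{L(H)-L(0)}{|\theta|}\ge\sqrt{\frac p2}\,\frac{\log\cosh s}{s}.
\]
The last ratio increases with $s$ and exceeds $1/2$ when $\cosh s=2$. As $d\le p/2$, this proves (c) when $\cosh s>2$.
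\end{proof}

Our main result is the following.

\begin{thm}\label{thm:main}
For each $\tau\ge1$ there is a constant $C_\tau$, depending only on $\tau$, such that the following holds in every log-linear model when $n\ge C_\tau p$. For $|t|\le\tau$, the posterior under $\pi_t$ is almost surely proper and $\cR_n(t)$ is finite. For $a,b\in[-\tau,\tau]$ and all $(\theta,\beta)$,
\begin{equation}\label{eq:main}
\Big|n^2\{\cR_n(b)-\cR_n(a)\}-(b-a)\Delta L-\frac{b^2-a^2}2|\nabla L|^2\Big|\le C_\tau|b-a|\sqrt{\frac{p+\log n}n}\;G .
\end{equation}
In particular, there is an absolute constant $C_0$ such that $\pi_S$ dominates $\pi_J$ for all $n\ge C_0p$, with
\begin{equation}\label{eq:gap}
\cR_n(1)-\cR_n(0)\ge\frac{G}{4n^2}\ge\frac d{16n^2}\qquad\text{at all }(\theta,\beta).
\end{equation}
\end{thm}

The leading term in (\ref{eq:main}) is the one computed by \citet{okudo}; the new part is the error bound. By the chain rule for the KL divergence, (\ref{eq:gap}) also gives dominance for the joint prediction of any number of future observations.

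The proof occupies the rest of this section. Fix $t\in[-\tau,\tau]$ and the true parameter $(\theta_0,\beta_0)$, with matrices $H_0$ and $B_0$. Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $\tau$. Put
\[
\eps=\sqrt{(p+\log n)/n},\qquad r=C_1\eps,\qquad\rho=C_2r .
\]
We choose $C_1$ large, then $C_2$ large, and finally $C_\tau$ large so that $\rho$ is small. The constants $C,c$ do not depend on these choices.

\subsection{Local coordinates}

Let $\cU$ be the space of pairs $u=(B,K)$ with $B$ diagonal and $K\in\cH$. For $H\in\cC$ define
\begin{gather*}
A=e^{-H/2}Be^{H/2},\qquad M_H(u)=e^{-K/2}e^{-A},\qquad\Omega_H(u)=M_H(u)^\top M_H(u),\\
\ell_H(u)=L(H+K)-L(H),\qquad \Psi_H(u,W)=\tr B+\tfrac12\tr\{(\Omega_H(u)-I)W\}-\tfrac tn\ell_H(u).
\end{gather*}
Unless stated otherwise, $H=H_0$ and the subscript is omitted.

Multiply all observations by $e^{-H_0/2}e^{-B_0}$, so that they become $\mathrm N_p(0,I)$. Let $W=n^{-1}\sum_ix(i)x(i)^\top$ for the transformed data, and $\Xi=W-I$. The parameter $(B_0+B,H_0+K)$ now has precision matrix $\Omega(u)$, and the posterior of $u$ is proportional to $e^{-n\Psi(u,W)}du$. Let $q_u(y)$ be the density of $\mathrm N_p(0,\Omega_H(u)^{-1})$ relative to $\mathrm N_p(0,I)$. We write $\E_y$ and $\|\cdot\|_8$ for the expectation and the $L^8$ norm under $y\sim\mathrm N_p(0,I)$.

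We give $\cU$ the Fisher inner product at $H_0$, and \emph{keep it fixed when $H$ varies}. Since $K$ has zero diagonal, $\tr(AK)=\tr(BK)=0$. Also $\|B\|_F^2=\tr A^2\le\|A\|_F^2$. Thus
\begin{equation}\label{eq:norm}
|u|^2=\tfrac12\|A+A^\top+K\|_F^2=\|A\|_F^2+\|B\|_F^2+\tfrac12\|K\|_F^2 .
\end{equation}
The Fisher norm therefore controls $A$ itself, and not only its symmetric part. This is why our estimates are uniform in $\theta_0$. We identify $\cH$ with $\mathbb R^d$ and with a subspace of $\cU$, and let $\Pi$ be the orthogonal projection onto it.

A dot denotes the derivative in $H$, at $H_0$, in an arbitrary direction $Z\in\cC$ with $\|Z\|\le1$. For example, $\dot A=(AZ-ZA)/2$, so $\|\dot A\|_F\le\|A\|_F$.

Let $\cA$ be the space of all matrices $A$. Let $\nu(\Xi)$ be the least number $\nu\ge\|\Xi\|$ such that $|\tr(F\Xi)|\le\nu\|F\|_F$ whenever $F$ lies in $\cC$, $P\cA$ or $\cA P$ for a projection $P\in\cC$. This is a norm on symmetric matrices, and $\nu(\Xi)\le\|\Xi\|_F$. For fixed $F$ with $\|F\|_F=1$, Bernstein's inequality gives $\Pr\{|\tr(F\Xi)|>x\}\le2e^{-cnx^2}$ for $x\le1$. There are at most $2^{p+1}+1$ subspaces, each of dimension at most $p$. Take a union bound over $1/2$-nets of their unit spheres, and over $F=vv^\top$ with $v$ in a $1/4$-net of the unit sphere of $\mathbb R^p$. For large $C_1$ we obtain
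\begin{equation}\label{eq:prob}
\Pr\{\nu(\Xi)>r\}\le e^{Cp-cnr^2}\le n^{-20}.
\end{equation}
Call $W$ \emph{good} if $\nu(W-I)<3r$. By mollification, choose a smooth function $0\le\zeta(W)\le1$ that equals $1$ for $\nu(W-I)\le r$, vanishes for $\nu(W-I)\ge2r$, and is $C/r$-Lipschitz for $\|\cdot\|_F$.

\begin{lem}\label{lem:local}
Let $W$ be good, $|u|\le2\rho$, and $e,e'\in\cU$ unit vectors. Then
\begin{gather}
|\nabla\Psi(0)|\le Cr,\qquad\|\nabla^2\Psi-I\|\le C\rho,\qquad\|\nabla^3\Psi\|\le C,\label{eq:psi}\\
|\nabla\dot\Psi|\le C\rho,\qquad\|\nabla^2\dot\Psi\|\le C,\qquad\|\Pi\nabla^2\dot\Psi\,\Pi\|\le C\rho.\label{eq:psidot}
\end{gather}
The $L^8$ norms of $q_u$, $1/q_u$, $\partial_eq_u$, $\partial_e\partial_{e'}q_u$ and $\partial_e\dot q_u$ are at most $C$. Moreover $\|\dot q_u\|_8\le C\rho$, and $\|\partial_e\dot q_u\|_8\le C\rho$ if $e\in\cH$.
\end{lem}

\begin{proof}
Expand $\Omega=e^{-A^\top}e^{-K}e^{-A}$ in monomials in $A^\top,K,A$. The absolute values of the coefficients of degree $j$ sum to $3^j/j!$. If $\Omega_2$ is the part of degree at least two, then for every $H$
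\[
\Psi=-\tr\{(A+K/2)\Xi\}+\tfrac12\tr(\Omega_2W)-\tfrac tn\ell.
\]
The last term contributes $O(p/n)=O(r)$ to each derivative, by Lemma~\ref{lem:L}(a). The first term is linear in $u$, with gradient $O(r)$. Its dotted gradient is also $O(r)$, because $Z$ is a convex combination of differences of projections in $\cC$.

For the middle term, use (\ref{eq:norm}) and $|\tr(F_1\cdots F_jX)|\le\|X\|\prod_i\|F_i\|_F$, which holds for $j\ge2$. A factor that has been differentiated in $u$ has norm $O(1)$, and any other factor has norm $O(\rho)$, with or without a dot. The quadratic part of $\frac12\tr\Omega_2$ equals $|u|^2/2$, and $\|\Xi\|\le3r$. This gives (\ref{eq:psi}) and the first two bounds in (\ref{eq:psidot}). The third follows because derivatives in $K$ leave the factor $\dot A$ or $\dot A^\top$ undifferentiated.

In the same way, $\partial_e\Omega$, $\partial_e\partial_{e'}\Omega$ and $\partial_e\dot\Omega$ are $O(1)$ in Frobenius norm, while $\Omega-I$, $\dot\Omega$ and, for $e\in\cH$, $\partial_e\dot\Omega$ are $O(\rho)$. If $\omega_i$ are the eigenvalues of $\Omega$, then for $j=\pm16$
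\[
\E_yq^j=\prod_i\omega_i^{j/2}\{1+j(\omega_i-1)\}^{-1/2}\le e^{C\|\Omega-I\|_F^2}\le C.
\]
The derivative of $\log q$ with respect to $\Omega$ in direction $F$ is $\frac12\tr\{(\Omega^{-1}-I)F\}-\frac12(y^\top Fy-\tr F)$. Its $L^{16}$ norm is $O(\|F\|_F)$. The second derivative is $-\frac12\tr(\Omega^{-1}F\Omega^{-1}F')$. The chain rule and H\"older's inequality give the bounds on $q$.
\end{proof}

Let $\langle\cdot\rangle_n$ denote the posterior expectation under $\pi_t$.

\begin{lem}\label{lem:tail}
The posterior is proper whenever $W$ is positive definite, and the log marginal likelihood is integrable. Furthermore $\E[\langle|\ell|\rangle_n^2]\le Cn^5$, and for good $W$
\[
\langle e^{|\ell|}1_{\{|u|>\rho\}}\rangle_n\le n^{-20}.
\]
\end{lem}

\begin{proof}
Let $D=\tr B+\frac12\tr(\Omega-I)$, the KL divergence from the true distribution. Write $e^{-B}=\alpha(I+B')$ with $\alpha>0$ and $B'=\mathrm{diag}(b_i')$ traceless. Put $N=e^{-H/2}B'e^{H/2}\in\cA$ and $S=\alpha e^{-K/2}\in\cC$, and let $s_j$ be the eigenvalues of $S$. Then $M=S+SN$. Since $S^2$ has constant diagonal, $\tr(S^2N)=\tr(S^2B')=0$. Hence
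\begin{equation}\label{eq:D}
D=\tfrac12\|S-I\|_F^2+\tfrac12\|SN\|_F^2+\sum_j(s_j-1-\log s_j)+\sum_i\{b_i'-\log(1+b_i')\},
\end{equation}
and all the terms are nonnegative.

We first control the random part of $\Psi$. Let $P\in\cC$ be the spectral projection of $S$ for $[1/2,\infty)$. By (\ref{eq:D}), the matrices $S-I$, $SN$, $PN$, $I-P$ and $M-I$ all have Frobenius norm $O(\sqrt D)$. We have
\begin{gather*}
M-I=(S-I)+PN+(S-I)PN+(I-P)SN,\\
\Omega-I=(M-I)+(M-I)^\top+(M-I)^\top(M-I).
\end{gather*}
Apply the definition of $\nu$ to $S-I$ and $PN$, and use $\|\Xi\|\le3r$ for the products. For good $W$ this gives
\begin{equation}\label{eq:noise}
\tfrac12|\tr\{(\Omega-I)\Xi\}|\le Cr(\sqrt D+D)\le D/2+Cr^2 .
\end{equation}

Next we bound the sublevel sets of $D$. As $\tr K=0$ and $e^x-1-x\ge c\min(x^2,|x|)$, (\ref{eq:D}) gives $\|K\|_F\le2\|\log S\|_F\le C(\sqrt D+D)$. Lemma~\ref{lem:L}(a) and $e^{-A}=e^{K/2}M$ then give
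\[
|\ell|\le Cp(1+D),\qquad\|e^{-A}-I\|_F\le C\sqrt D\,e^{CD}.
\]
For small $D$, the logarithmic series recovers $A$ from $e^{-A}$. Hence $D\ge c\min(|u|^2,1)$.

Normalize $du$ so that the unit ball has volume one. The substitution $\tilde B=e^{-B}-I$ has $dB=e^{\tr B}d\tilde B$, where $\tr B\le D+p/2$, and it satisfies $|(\tilde B,K)|\le C\sqrt De^{CD}$. With $k=p+d\le2p$, we obtain
\[
\mathrm{vol}\{D\le x\}\le e^{x+p/2}(C\sqrt x\,e^{Cx})^k\le\eps^ke^{Cp+nx/16}.
\]
Here we used $(\sqrt x/\eps)^k\le(1+x/\eps^2)^p\le32^pe^{nx/32}$ and the smallness of $p/n$. It follows that $\int e^{-nD/8}du\le2\eps^ke^{Cp}$.

By (\ref{eq:noise}), $|\ell|-n\Psi\le Cnr^2-nD/4$. By (\ref{eq:psi}), $\int_{|u|\le\eps}e^{-n\Psi}du\ge\eps^ke^{-Cnr^2}$. Thus, for good $W$ and large $C_2$,
\[
\langle e^{|\ell|}\rangle_n\le e^{Cnr^2},\qquad\langle e^{|\ell|}1_{\{|u|>\rho\}}\rangle_n\le e^{Cnr^2-cn\rho^2}\le n^{-20}.
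\]

Finally, let $W$ be any positive definite matrix, with extreme eigenvalues $w_-\le w_+$. For $g\ge0$, the integral $I_g(W)=\int g(K)\exp\{-n\tr B-\frac n2\tr(\Omega W)\}du$ is decreasing in $W$. Shifting $B$ by a multiple of $I$ shows that $I_g(wI)=w^{-np/2}I_g(I)$. Hence
\[
w_+^{-np/2}I_g(I)\le I_g(W)\le w_-^{-np/2}I_g(I).
\]
The matrix $I$ is good, so the posterior is proper. Jensen's inequality gives $\langle|\ell|\rangle_n\le\frac{np}2\log(w_+/w_-)+Cn$. The remaining claims follow from $\E\log^2w_\pm\le C\,\E\tr(W+W^{-1})\le Cp$.
\end{proof}

The bound (\ref{eq:prob}) and Lemma~\ref{lem:tail} also hold for the $n+1$ observations $(x^n,y)$, with the same $r$ and $\rho$. The predictive density is a ratio of marginal likelihoods, so the risk is finite. The $t$-derivative of a log marginal likelihood is the posterior mean of $L$. By Fubini's theorem,
\begin{equation}\label{eq:deriv}
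\cR_n(b)-\cR_n(a)=\int_a^b\cR_n'(t)\,dt,\qquad\cR_n'(t):=\E[\langle\ell\rangle_n-\langle\ell\rangle_{n+1}].
\end{equation}

\subsection{Reduction to a log-concave posterior}

Let $W$ be good. Choose a smooth radial function $0\le\chi\le1$ on $\cU$ that equals $1$ for $|u|\le\rho$, vanishes for $|u|\ge2\rho$, and has $\|\nabla^j\chi\|\le C\rho^{-j}$ for $j\le3$. Put
\[
\Phi=\chi\cdot(\Psi-|u|^2/2),\qquad\tilde\Psi=|u|^2/2+\Phi,\qquad\tilde q_u=1+\chi(u)(q_u-1).
\]
By (\ref{eq:psi}), on all of $\cU$,
\[
|\nabla\Phi|\le C(r+\rho^2)\le\rho/4,\qquad\|\nabla^2\Phi\|\le C(r/\rho+\rho)\le1/2,\qquad\|\nabla^3\Phi\|\le C/\rho.
\]
We have $\E_y\tilde q_u=1$, and Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:qtilde}
\|\tilde q_u^{\pm1}\|_8+\|\partial_e\tilde q_u\|_8\le C,\qquad\|\partial_e\partial_{e'}\tilde q_u\|_8\le C/\rho .
\end{equation}
By convexity, the reciprocal of any mixture of the $\tilde q_u$ also has $L^8$ norm at most $C$.

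Let $\eta$ be the probability measure proportional to $e^{-n\tilde\Psi}du$. It is the reversible law of the diffusion
\begin{equation}\label{eq:sde}
du_s=-\nabla\tilde\Psi(u_s)\,ds+\sqrt{2/n}\,d\xi_s,
\end{equation}
where $\xi$ is a standard Brownian motion in $\cU$, independent of the data. The noise is additive, so the equation is solved path by path. With $o_s=\sqrt{2/n}\int_0^se^{s'-s}d\xi_{s'}$, variation of constants gives
\begin{equation}\label{eq:path}
|u_s|\le e^{-s}|u_0|+\rho/4+|o_s|.
\end{equation}
Call $\xi$ \emph{quiet} if $\sup_{s\le2n}|o_s|\le\rho/4$. This event does not involve $W$. On $[j,j+1]$, the process $e^{s-j}o_s$ is a Gaussian martingale with covariance at most $e^2I/n$. By Doob's inequality, $\xi$ fails to be quiet with probability at most $2ne^{Cp-cn\rho^2}\le n^{-20}$. Letting $s\to\infty$ in (\ref{eq:path}) and using $|\ell|\le Cp|u|$, we likewise get
\begin{equation}\label{eq:etatail}
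\eta\big((1+|\ell|)1_{\{|u|>\rho\}}\big)\le n^{-20},\qquad\eta(\ell^2)\le Cp^2 .
\end{equation}

Define
\[
\psi(y)=\frac{\Cov_\eta(\ell,\tilde q(y))}{\eta(\tilde q(y))},\qquad U(u)=\E_y[\tilde q_u\psi].
\]
Then $\eta(U)=\Cov_\eta(\ell,\E_y\tilde q)=0$.

\begin{lem}\label{lem:reduce}
$\cR_n'(t)=-\E[\zeta(W)U(0)]+O(n^{-7})$.
\end{lem}

\begin{proof}
Let $\eta^y$ be the probability measure proportional to $\tilde q(y)\eta$. Then $\psi=\eta^y(\ell)-\eta(\ell)$ and $U(0)=\E_y\psi$. By (\ref{eq:qtilde}), $\E_y\eta^y(g)\le C\eta(g)$ for $g\ge0$.

Consider the event that the sample covariance matrices of $x^n$ and $(x^n,y)$ both lie within $\nu$-distance $r$ of $I$. There $\zeta=1$. Conditioned on $|u|\le\rho$, the measures $\eta$ and $\eta^y$ coincide with the two posteriors conditioned in the same way. For each of these four measures, conditioning changes the mean of $\ell$ by at most $Cp$ times the integral of $1+|\ell|$ over $|u|>\rho$. By Lemma~\ref{lem:tail} and (\ref{eq:etatail}), the expected error on this event is $O(n^{-19})$.

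The complementary event has probability at most $2n^{-20}$, and $\langle\ell\rangle_n$, $\langle\ell\rangle_{n+1}$ and $\zeta\psi$ have second moments $O(n^5)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The risk difference as a divergence}

For $s\le s'$ let $Y_{s,s'}=\partial u_{s'}/\partial u_s$. It solves $\partial_{s'}Y_{s,s'}=-\nabla^2\tilde\Psi(u_{s'})Y_{s,s'}$. Since $\nabla^2\tilde\Psi\succeq I/2$ and $\|\nabla^3\tilde\Psi\|\le C/\rho$, this equation and its derivative give
\begin{equation}\label{eq:Y}
\|Y_{s,s'}\|\le e^{-(s'-s)/2},\qquad\|\partial Y_{s,s'}/\partial u_s\|\le C\rho^{-1}e^{-(s'-s)/2}.
\end{equation}
For a vector field $X$ on $\cU$, put $\Div X=\mathrm{div}\,X-n\nabla\tilde\Psi\cdot X$. The semigroup $\mathsf P_s$ of (\ref{eq:sde}) has generator $n^{-1}\Div\nabla$. We use the following standard identities for smooth functions $g,h$ with bounded derivatives \citep[see][]{bakry}:
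\begin{equation}\label{eq:semi}
\begin{gathered}
\nabla\mathsf P_sg=\E_\xi[Y_{0,s}^\top\nabla g(u_s)],\qquad \mathsf P_sg-g=\frac1n\Div\int_0^s\nabla\mathsf P_{s'}g\,ds',\\
\lim_{s\to\infty}\mathsf P_sg=\eta(g),\qquad\Cov_\eta(g,h)=\frac1n\int_0^\infty\eta(\nabla h\cdot\nabla\mathsf P_sg)\,ds.
\end{gathered}
\end{equation}

Let $u_s,u_s',u_s''$ be solutions driven by three independent noises, all started at the same point $u$ with $|u|<\rho/4$. Let $\E^\circ$ denote expectation over the noises, conditional on their being quiet. By (\ref{eq:path}), quiet paths stay in the ball of radius $3\rho/4$ up to time $2n$, so the cutoff $\chi$ does not affect them. For $H\in\cC$ near $H_0$, we define the paths with the same noises and with drift $-\nabla\Psi_H$. By Gronwall's inequality they are smooth in $(u,H,W)$, with derivatives locally bounded uniformly over quiet noises. When $H\in\cH$, let $\theta_s$ and $\theta_s'$ be the coordinates of $H+\Pi u_s$ and $H+\Pi u_s'$. Define
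\begin{gather}
V(u,H,W)=\int_0^n\!\!\int_0^n\E^\circ\big[Y_{0,s}^\top\,\Gamma_s\,(Y'_{n,n+s'})^\top\nabla L(\theta'_{n+s'})\big]\,ds\,ds',\label{eq:V}\\
\Gamma_s=\E_y\big[\nabla q_{u_s}(\nabla q_{u_n'})^\top/\bar q\big],\qquad\bar q=\E^\circ q_{u_n''},\nonumber
\end{gather}
where $Y'$ belongs to the second path.

We need one more family of fields, to control the fluctuation of $\nabla L$ along a path. Let
\[
f(\theta)=\tfrac12(\theta-\theta_0)^\top\nabla^2L(\theta_0)(\theta-\theta_0),\qquad V_s(u,H,W)=\int_0^s\E^\circ[Y_{0,s'}^\top\nabla f(\theta_{s'})]\,ds'\quad(s\le2n).
\]
From now on, all expressions are evaluated at $u=0$ and $H=H_0$ after differentiation.

\begin{lem}\label{lem:div}
For good $W$ and $s\le2n$,
\[
-n^2U(0)=\Div V+O(n^{-17}),\qquad n\,\E^\circ f(\theta_s)=\Div V_s+O(n^{-17}).
\]
\end{lem}

\begin{proof}
Since $\eta(U)=0$, (\ref{eq:semi}) gives $-nU=\Div\int_0^\infty\nabla\mathsf P_sU\,ds$. In $\nabla U=\E_y[\psi\nabla\tilde q]$, apply the last identity of (\ref{eq:semi}) to the covariance that defines $\psi$. This yields $-n^2U=\Div V^\infty$ exactly. Here $V^\infty$ is given by (\ref{eq:V}) with $\tilde q$ in place of $q$, both integrals over $[0,\infty)$, no conditioning of the noises, and the second and third paths started from $\eta$.

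By (\ref{eq:qtilde}), (\ref{eq:Y}), Lemma~\ref{lem:L}(a) and H\"older's inequality, the integrand is $O(pe^{-(s+s')/2})$. The variables $u$, $u_n'$ and $u_n''$ enter through separate factors. Differentiating once in any of them multiplies this bound by at most $C/\rho\le Cn$; the same holds for mixed derivatives, with one such factor for each variable. We now pass from $V^\infty$ to $V$ in three steps.

First, start the second and third paths at $u$. At $u=0$ this moves $u_n'$ and $u_n''$ by $O(e^{-n/2})$ in mean, and their derivatives in $u$ have norm at most $e^{-n/2}$. Second, truncate the integrals at $n$. These two steps change the field and its derivative at $u=0$ by $O(n^3e^{-n/2})$.

Third, condition the noises to be quiet, after which $\tilde q=q$ along the paths. This changes their law by $O(n^{-20})$ in total variation, and changes $\bar q$ and its derivative in $u$ by $O(n^{-20})$ in $L^8$. The field and its derivative change by $O(n^{-18})$. As $\dim\cU\le n$ and $|\nabla\Psi(0)|\le1$, the first claim follows.

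For the second claim, apply the first line of (\ref{eq:semi}) to $g(u)=\chi(u)f(\theta_0+\Pi u)$. This function vanishes at $0$, and it and its first two derivatives are $O(p)$. Then condition the noise as before.
\end{proof}

The next lemma replaces the divergence in all $p+d$ coordinates of $u$ by a divergence in the $d$ coordinates of $H=\sum_i\theta_iH_i$. Let $X_i$ be the component of a field $X$ along $H_i$, and put
\[
\Div_\theta X=\sum_{i=1}^d\partial_{\theta_i}X_i+t\,\nabla L\cdot X .
\]

\begin{lem}\label{lem:transfer}
For $X=V$ and for $X=V_s$, we have $\E[\zeta\Div X]=\E[\zeta\Div_\theta X]+O(n^{-17})$.
\end{lem}

\begin{proof}
For small $v\in\cU$, put $H^v=H_0+\Pi v$ and $W^v=M(v)^{-1}WM(v)^{-\top}$. From $M_H(u)=e^{-(H+K)/2}e^{-B}e^{H/2}$ we get
\[
M_{H_0}(u+v)=M_{H^v}(u)M_{H_0}(v).
\]
Hence $\Psi_{H_0}(u+v,W^v)-\Psi_{H^v}(u,W)$ does not depend on $u$. The paths for $(v,H_0,W^v)$ are therefore those for $(0,H^v,W)$ translated by $v$, and they have the same $Y$, $Y'$, $\theta_s$ and $\theta_s'$. In terms of Lebesgue densities, $\Gamma_s=\int\nabla p_{u_s}(\nabla p_{u_n'})^\top/\bar p\,dy$. This integral is invariant under the change of variable $y\mapsto M(v)y$, so $\Gamma_s$ is also the same. Thus
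\[
X(v,H_0,W^v)=X(0,H^v,W).
\]
The law of $W^v$ has density $e^{-n\Psi(v,W)-t\ell(v)}$ relative to that of $W$. Consequently
\[
\E\big[e^{-n\Psi(v,W)}\zeta(W)X(v,H_0,W)\big]=e^{t\ell(v)}\,\E\big[\zeta(W^v)X(0,H^v,W)\big].
\]
Take the divergence in $v$ at $0$. We may differentiate under the expectations because $\zeta$ has compact support. The left side gives $\E[\zeta\Div X]$, and the right side gives $\E[\zeta\Div_\theta X]+\E[\nabla_v\zeta(W^v)\cdot X]$. In the last term, $|X|\le Cp$ and $|\nabla_v\zeta(W^v)|\le C/r$, and the gradient vanishes unless $\nu(\Xi)>r$. Now use (\ref{eq:prob}).
\end{proof}

\subsection{Evaluation of the divergence}

Let $S$ be an operator on $\cU$ that depends smoothly on $H\in\cC$ near $H_0$. For $\kappa\ge1$, call $S$ \emph{$\kappa$-regular} if, for every direction $Z\in\cC$ with $\|Z\|\le1$,
\[
\|S-I\|\le\kappa\rho,\qquad\|\dot S\|\le\kappa,\qquad\|\Pi\dot S\Pi\|\le\kappa\rho .
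\]
Transposition preserves this property. The product of a $\kappa$-regular and a $\kappa'$-regular operator is $4\kappa\kappa'$-regular. For operators evaluated along paths, $\dot S$ includes the dependence of the paths on $H$.

\begin{lem}\label{lem:regular}
Let $W$ be good, the noises quiet, and all path times at most $2n$.
\begin{enumerate}
\item[(a)] $\Gamma_s$ is $C$-regular, and $e^sY_{s_0,s_0+s}$ is $Ce^{s/2}$-regular.
\item[(b)] Let $S$ be $\kappa$-regular, $g$ a smooth convex function on $\mathbb R^d$, and $\theta^*$ either $\theta_s$ or $\theta_s'$. Then, with $G=G(\theta_0)$,
\[
\Div_\theta\{S\nabla g(\theta^*)\}=\Delta g(\theta^*)+t\nabla L(\theta_0)\cdot\nabla g(\theta^*)+O\big(\kappa\rho\{\Delta g(\theta^*)+\sqrt G\,|\nabla g(\theta^*)|\}\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $\dot u_0=0$ and $\partial_s\dot u_s=-\nabla^2\Psi(u_s)\dot u_s-\nabla\dot\Psi(u_s)$. Lemma~\ref{lem:local} gives $|\dot u_s|\le C\rho$, and then shows that $T_s=\nabla^2\Psi(u_s)$ is $C$-regular. Put $\hat Y_{s,s'}=e^{s'-s}Y_{s,s'}$. It solves the linear equation with coefficient $I-T_{s'}$, so
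\[
\|\hat Y_{s,s'}-I\|\le e^{C\rho(s'-s)}-1,\qquad\dot{\hat Y}_{s,s'}=-\int_s^{s'}\hat Y_{x,s'}\dot T_x\hat Y_{s,x}\,dx.
\]
Thus $\hat Y_{s_0,s_0+s}$ is $C(1+s)^2e^{C\rho s}$-regular, and hence $Ce^{s/2}$-regular.

By Lemma~\ref{lem:local} and $|\dot u_s|\le C\rho$, the functions $\bar q-1$, $\dot{\bar q}$ and $\partial_eq_{u_s}-\partial_eq_0$ are $O(\rho)$ in $L^8$, and $\|1/\bar q\|_8\le C$. The total derivative of $\partial_eq_{u_s}$ in $H$ is $O(1)$ in $L^8$, and it is $O(\rho)$ if $e\in\cH$. The same holds for the second path. Finally, $\E_y[\nabla q_0(\nabla q_0)^\top]=I$ by the definition of the Fisher inner product. H\"older's inequality shows that $\Gamma_s$ is $C$-regular.

For (b), let $\Lambda:\cC\to\cH$ be the linear map $Z\mapsto\Pi(\partial_ZS)\nabla g(\theta^*)$. The left side equals
\[
\tr\Big\{\Pi S\Pi\,\nabla^2g(\theta^*)\frac{\partial\theta^*}{\partial\theta}\Big\}+t\nabla L\cdot S\nabla g(\theta^*)+\tr(\Lambda|_{\cH}).
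\]
We have $\|\partial\theta^*/\partial\theta-I\|\le C\rho$ and $\nabla^2g\succeq0$, so the first term is $\{1+O(\kappa\rho)\}\Delta g(\theta^*)$. The second is $t\nabla L\cdot\nabla g(\theta^*)+O(\kappa\rho\sqrt G|\nabla g(\theta^*)|)$.

For the third term, give $\cC$ the inner product $\frac12\tr(ZZ')$. It has an orthonormal basis $(E_j)$ of multiples of its minimal projections. For independent random signs, $Z=\sum_j\pm E_j$ satisfies $\|Z\|\le\sqrt2$. The Hilbert--Schmidt norm of $\Lambda$ therefore obeys
\[
\|\Lambda\|_{\rm HS}^2=\E|\Lambda Z|^2\le2\kappa^2\rho^2|\nabla g(\theta^*)|^2.
\]
By Lemma~\ref{lem:L}(c), $|\tr(\Lambda|_\cH)|\le\sqrt d\,\|\Lambda\|_{\rm HS}\le2\sqrt G\,\|\Lambda\|_{\rm HS}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\E^*X=\E[\zeta\,\E^\circ X]$, and let $m^*=\sup_{s\le2n}\E^*f(\theta_s)$, which is finite. We have $\Delta f\le G$, and $|\nabla f|^2\le Cpf$ by Lemma~\ref{lem:L}(a). Apply Lemmas~\ref{lem:div}--\ref{lem:regular} to $V_s$. Since $G\ge1/4$, they give
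\[
n\,\E^*f(\theta_s)\le C\int_0^se^{-s'/2}\,\E^*\big[G+\sqrt G\,|\nabla f(\theta_{s'})|\big]ds'+Cn^{-17}\le C\big(G+\sqrt{Gp\,m^*}\big).
\]
Taking the supremum over $s$ and using $p\le n$, we obtain $m^*\le CG/n$.

On the segment from $\theta_0$ to $\theta_s$, Lemma~\ref{lem:L}(b) places $\nabla^2L$ between $e^{-C\rho}\nabla^2L(\theta_0)$ and $e^{C\rho}\nabla^2L(\theta_0)$. Its norm is $O(p)$. Hence
\begin{equation}\label{eq:fluct}
\Delta L(\theta_s)=\{1+O(\rho)\}\Delta L(\theta_0),\qquad\E^*|\nabla L(\theta_s)-\nabla L(\theta_0)|^2\le Cp\,m^*\le C\rho^2G.
\end{equation}
The same holds for $\theta_s'$.

The integrand of $V$ is $e^{-s-s'}S\nabla L(\theta'_{n+s'})$, where $S$ is $Ce^{(s+s')/2}$-regular by Lemma~\ref{lem:regular}(a). Lemma~\ref{lem:regular}(b) with $g=L$, together with (\ref{eq:fluct}) and $\E\zeta\ge1-n^{-20}$, gives
\[
\E[\zeta\Div_\theta V]=\int_0^n\!\!\int_0^ne^{-s-s'}\big\{\Delta L+t|\nabla L|^2+O(e^{(s+s')/2}\rho G)\big\}ds\,ds'.
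\]
By Lemmas~\ref{lem:reduce}--\ref{lem:transfer}, the left side is $n^2\cR_n'(t)+O(n^{-5})$. As $\rho G\ge n^{-1/2}/4$, we conclude that
\[
n^2\cR_n'(t)=\Delta L+t|\nabla L|^2+O(\rho G)
\]
uniformly for $|t|\le\tau$. Since $\rho=C_1C_2\eps$, integration in (\ref{eq:deriv}) proves (\ref{eq:main}).

For $a=0$ and $b=1$, the leading term is at least $G/2$. The error is at most $G/4$ once $n/p$ exceeds an absolute constant. With Lemma~\ref{lem:L}(c), this proves (\ref{eq:gap}).
\end{proof}

\section{Optimality of the prior and of the sample size}\label{sec:opt}

We first compare all powers of the Jeffreys prior, and then show that a sample size proportional to $p$ is needed.

\subsection{General log-linear models}

\citet[Section 3]{okudo} showed that the exponent $t=0$ is asymptotically best as $\theta\to\infty$ along certain rays in the full and exchangeable models. For the exchangeable model they also showed that $\pi_t$ asymptotically dominates $\pi_J$ when $-1\le t<1$. Theorem~\ref{thm:main} gives a finite-sample comparison in every model.

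\begin{thm}\label{thm:class}
Let $a,b\in\mathbb R$ with $|a|\ne|b|$. There is a constant $C(a,b)$ such that, in every log-linear model and for all $n\ge C(a,b)p$, the prior $\pi_a$ dominates $\pi_b$ if and only if $|a|<b$.
\end{thm}

\begin{proof}
After division by $G$, the leading term in (\ref{eq:main}) is a convex combination of $b-a$ and $(b^2-a^2)/2$, with weight $\Delta L/G$ on the former. The error is uniformly small when $n/p$ is large. Both numbers are nonzero, and both are positive exactly when $|a|<b$. It therefore suffices to show that the weight comes arbitrarily close to both $0$ and $1$.

The weight is $1$ at $\theta=0$, where $L$ attains its minimum. Since $\nabla L$ is bounded, the divergence theorem shows that the average of $\Delta L$ over a ball tends to $0$ as the radius grows. As $G\ge d/4$, the infimum of the weight is $0$.
\end{proof}

Thus, once $n/p$ exceeds a constant depending on $t$, the prior $\pi_t$ dominates $\pi_J$ if $|t|<1$ and fails to do so if $|t|>1$. In the same sense, $\pi_S$ is the only member of the class that dominates each $\pi_b$ with $b>0$, and no member of the class dominates $\pi_S$.

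\subsection{Full and exchangeable models}

\begin{prop}\label{prop:lower}
Suppose that $I-\one\one^\top\in\cH$, as in the full and exchangeable models. If $1\le n<p$ and $t\ge0$, then the posterior under $\pi_t$ is improper with positive probability.
\end{prop}

\begin{proof}
Let $X$ be the $n\times p$ matrix of the original observations. Suppose that $X$ has rank $n$ and that $Xv_0=0$ for a vector $v_0$ with positive entries. This holds on a neighborhood of any matrix of rank $n$ that annihilates $\one$, and hence with positive probability. In this proof, constants may depend on $X$ and $p$.

Write $H=z(I-\one\one^\top)+K$, where $z\ge0$ and $K$ lies in the unit ball of a complementary subspace of $\cH$. Then $e^{-H}\preceq Ce^{-z}(I+e^{pz}\one\one^\top)$. Put $v_i=e^{-z/2-\beta_i}$. For $v$ in a small fixed neighborhood of $v_0$, the likelihood is at least
\[
c\,e^{npz/2}\exp(-Ce^{pz}|Xv|^2).
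\]
The part of this neighborhood on which $|Xv|\le e^{-pz/2}$ has $d\beta$-measure at least $ce^{-npz/2}$. The integral of the likelihood over $\beta$ and $K$ is thus bounded below uniformly in $z\ge0$, and the integral over $z$ diverges. Since $L\ge L(0)$, this proves the claim for all $t\ge0$.
\end{proof}

For these models, the least sample size from which $\pi_S$ dominates $\pi_J$ therefore lies between $p$ and $C_0p$.

In the exchangeable model the size of the gain is explicit. Here $H=z(I-\one\one^\top)$ with $\theta=z\sqrt{p(p-1)/2}$, and
\[
L=\frac{p-1}2\log\Big(2+\frac4p\sinh^2\frac{pz}2\Big)+\text{const}.
\]
The leading term $\Delta L+\frac12|\nabla L|^2$ equals $1$ at $z=0$ and tends to $p(p-1)/4$ as $|z|\to\infty$. By Theorem~\ref{thm:main}, up to a factor $1+O(\eps)$, the gain of $\pi_S$ over $\pi_J$ is $1/n^2$ at independence and $p(p-1)/(4n^2)$ for large $|z|$. When $n/p$ is a large constant, the latter gain stays bounded away from zero as $p\to\infty$.

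\begin{thebibliography}{99}

\bibitem[Bakry et~al.(2014)]{bakry}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\newblock \emph{Analysis and Geometry of Markov Diffusion Operators}.
\newblock Springer, 2014.

\bibitem[Eaton(1992)]{eaton}
M.~L. Eaton.
\newblock A statistical diptych: admissible inferences---recurrence of symmetric Markov chains.
\newblock \emph{Annals of Statistics}, 20:1147--1179, 1992.

\bibitem[George et~al.(2006)]{george}
E.~I. George, F.~Liang, and X.~Xu.
\newblock Improved minimax predictive densities under Kullback--Leibler loss.
\newblock \emph{Annals of Statistics}, 34:78--91, 2006.

\bibitem[Helffer and Sj\"ostrand(1994)]{helffer}
B.~Helffer and J.~Sj\"ostrand.
\newblock On the correlation for Kac-like models in the convex case.
\newblock \emph{Journal of Statistical Physics}, 74:349--409, 1994.

\bibitem[Katsevich(2023)]{katsevich}
A.~Katsevich.
\newblock The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction.
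\newblock arXiv:2306.07262, 2023.

\bibitem[Komaki(2006)]{komaki}
F.~Komaki.
\newblock Shrinkage priors for Bayesian prediction.
\newblock \emph{Annals of Statistics}, 34:808--819, 2006.

\bibitem[Li and Komaki(2026)]{li}
X.~Li and F.~Komaki.
\newblock Markov potential priors and admissibility for prediction in Gamma models.
\newblock arXiv:2611.19374, 2026.

\bibitem[Oda and Komaki(2021)]{oda}
H.~Oda and F.~Komaki.
\newblock Enriched standard conjugate priors and the right invariant prior for Wishart distributions.
\newblock arXiv:2101.04919, 2021.

\bibitem[Okudo and Sei(2025)]{okudo}
M.~Okudo and T.~Sei.
\newblock Shrinkage priors for circulant correlation structure models.
\newblock arXiv:2504.12615, 2025.

\bibitem[Sei and Komaki(2022)]{sei}
T.~Sei and F.~Komaki.
\newblock A correlation-shrinkage prior for Bayesian prediction of the two-dimensional Wishart model.
\newblock \emph{Biometrika}, 109:1173--1180, 2022.

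\end{thebibliography}

\end{document}
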